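# Near-Optimality Of Polynomials For Wide Gaussian Kernels On Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed data set, Tikhonov regularization with a Gaussian kernel turns into polynomial fitting as the bandwidth $\sigma\to\infty$. We ask how much is lost in this limit when the sample size and the degree are unrestricted. Fix the dimension $d$, take an arbitrary compact subset of a small cube in $\mathbb R^d$, and move it by a random analytic map of size $\tau$. We show that with probability $1-\delta$, for every $\sigma\ge1$ and every $N$, each rank-$N$ uniform approximation of the kernel on the perturbed set is matched by one that uses only the first $O(N\log^d\frac1{\tau\delta})$ monomials. For a perturbed set of $n$ points, the best infinite-$\sigma$ limit has in-sample risk within the same factor of regularized least squares at any $\sigma\ge1$, up to an additive term $(\log n)^d/n$.

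On almost every such perturbation of a compact real-analytic manifold of dimension $m<d$, polynomials of degree $p$ approximate $C^s$ functions to order $p^{-sd/m}$, in place of the classical $p^{-s}$. For bounded responses, clipped and suitably tuned regularized least squares then attains the intrinsic minimax rate $n^{-2s/(2s+m)}$ for every $\sigma\in[1,\infty]$. This includes ordinary polynomial regression. An example shows that the in-sample guarantees can fail without the perturbation.

**Keywords:** Tikhonov regularization, Gaussian kernel, flat limit, low-rank approximation, intrinsic dimension

## 1. Introduction

Suppose we observe $(x_1,\hat y_1),\dots,(x_n,\hat y_n)\in\mathbb R^d\times\mathbb R$. Tikhonov regularization with the Gaussian kernel $\kappa_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$ predicts with the solution of

$$\min_{f\in\mathcal H_\sigma}\Big\{n\lambda\|f\|_\sigma^2+\sum_{i=1}^n v(f(x_i),\hat y_i)\Big\},\tag{1}$$

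where $\mathcal H_\sigma$ is the reproducing kernel Hilbert space and $v$ is a loss. The square loss gives regularized least squares (RLS).

Lippert and Rifkin (2006) showed that for a fixed generic data set and $\lambda=\tilde\lambda\sigma^{-2p-1}$, problem (1) becomes unregularized fitting of a degree $p$ polynomial as $\sigma\to\infty$. They were prompted by experiments in which very large $\sigma$ performed nearly optimally. They also suggested that low-rank approximations of wide Gaussian kernels might be doing no more than recovering polynomials.

A limit at fixed $n$ and $p$ settles neither point, and data of low intrinsic dimension give reason to doubt both. On an analytic manifold of dimension $m<d$, the kernel has approximations of rank $N$ and error $e^{-cN^{1/m}}$. Its Taylor expansion needs far more than $N$ terms to reach that accuracy. Likewise, polynomial regression on a manifold lying in no algebraic hypersurface pays for about $p^d$ parameters, while classical approximation theory credits it with resolving only the scale $1/p$. This suggests the ambient rate $n^{-2s/(2s+d)}$.

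We show that this loss can occur, but that an arbitrarily small random analytic perturbation of the inputs removes it. Throughout, $d$ is fixed, the inputs lie in $[-\frac12,\frac12]^d$, and $\sigma\ge1$. After the perturbation, the following hold.

* **For any compact set**, polynomials match every low-rank approximation of $\kappa_\sigma$. The rank grows by a factor that is polylogarithmic in the size of the perturbation and in the failure probability (Corollary 7).
* **For any finite data set**, the fitted values of (1) are close to those of a polynomial. Its number of coefficients is bounded, up to the same factor, by the effective rank of the kernel matrix plus $\log^dn$. This holds for every normalized nonnegative loss. For RLS it yields a comparison of in-sample risks (Corollary 8).
* **For any compact analytic manifold of dimension $m<d$**, polynomials of degree $p$ almost surely resolve the scale $p^{-d/m}$. With bounded responses, clipped RLS attains the intrinsic minimax rate along a whole curve $\lambda=\tilde\lambda\sigma^{-2p-1}$, including its end at $\sigma=\infty$ (Theorems 10 and 11).

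Two ideas drive the proofs. The first concerns *moving subspaces*. The pairs (coefficients, values) of polynomials form a subspace that moves with the data, and integral geometry bounds its average speed however ill-conditioned the problem is. The second is a *transference principle*. If that speed is moderate and a single polynomial of degree $p$ is very small on the data, then every absolutely convergent power series is very close, on the data, to a polynomial of degree $2p$.

## 2. Notation

Logarithms are to base 2. The letters $C,c$ denote positive constants that may change from line to line.

### 2.1 Data Sets and Regularization

We write $f(X)$ for the vector of values of $f$ at the inputs, $K_\sigma$ for the kernel matrix, and $|\cdot|$ for the Euclidean norm. The fitted values of RLS are $H\hat y$, where $H=H_{\sigma,\lambda}=K_\sigma(K_\sigma+n\lambda I)^{-1}$.

By "$\sigma=\infty$" we mean least squares over polynomials of degree at most $p$, with ties broken in any measurable way. In that case $H$ is an orthogonal projection $\Pi_p$.

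If $\hat y$ equals $f^*(X)$ plus independent centered noise, the *in-sample risk* is $\mathcal R(H)=n^{-1}\mathbb E|H\hat y-f^*(X)|^2$, with the inputs held fixed. When the noise has a common variance $\nu$,

$$n\mathcal R(H)=|(I-H)f^*(X)|^2+\nu\operatorname{tr}H^2.\tag{2}$$

### 2.2 Polynomials

Let $\mathcal P_p$ be the real polynomials of degree at most $p$ in $d$ variables, and let $N_p=\binom{p+d}{d}$ be its dimension. For integers $p,A\ge1$,

$$N_p\le(p+1)^d\le2^{dp},\qquad N_p\le(d+1)N_{p-1},\qquad N_{Ap}\le A^dN_p.\tag{3}$$

Let $W_d$ be the Banach algebra of real power series $F=\sum_\alpha F_\alpha x^\alpha$ with norm $\|F\|=\sum|F_\alpha|<\infty$. We write $|F|_M=\sup_M|F|$. For $Q\in\mathcal P_k$ we have $\|\partial_iQ\|\le k\|Q\|$.

Let $\mathcal F_s$ be the unit ball of $C^s([-1,1]^d)$. Here derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. For $f\in\mathcal F_s$ and $j\ge1$ there is $F\in\mathcal P_j$ with

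$$|f-F|_{[-1,1]^d}\le Cj^{-s},\qquad\|F\|\le C4^j.\tag{4}$$

The first bound is Jackson's theorem (Lorentz, 1966). For the second, expand $F$ in products of Chebyshev polynomials $T_k$. There are $N_j$ coefficients, each at most $C$ in size, and $\|T_k\|\le3^k$.

### 2.3 Kernels

Put $G_\sigma(x)=e^{-|x|^2/2\sigma^2}$. The functions $G_\sigma x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H_\sigma$ (Steinwart et al., 2006). Thus

$$\|G_\sigma F\|_\sigma^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}F_\alpha^2.\tag{5}$$

In particular, $\|G_\sigma Q\|_\sigma^2\le p!\,\sigma^{2p}\|Q\|^2$ for $Q\in\mathcal P_p$ and $\sigma\ge1$.

### 2.4 Perturbed Data

Fix $\ell\ge1$ and $0<r<1$. Let $U\subset[-r,r]^\ell$ be any nonempty compact set. Let $\varphi^0\in(W_\ell)^d$ and $\tau>0$ satisfy $\|\varphi_i^0\|+2\tau\le\frac12$ for each $i$. Define

$$\varphi_i(u)=\varphi^0_i(u)+\tau\sum_{\beta\in\mathbb N^\ell}w_\beta\,g_{\beta i}\,u^\beta,\qquad w_\beta=(1+|\beta|)^{-\ell-1},\tag{6}$$

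where the $g_{\beta i}$ are independent and uniform on $[-1,1]$. Since $\sum w_\beta<2$, we have $\|\varphi_i\|\le\frac12$, and hence $\|F\circ\varphi\|\le\|F\|$ for $F\in W_d$.

The *perturbed set* is $M=\varphi(U)\subset[-\frac12,\frac12]^d$. The phrase "almost every" refers to the law of (6).

To perturb a given compact set $M_0\subset[-\frac18,\frac18]^d$, take $\ell=d$, $U=4M_0$ and $\varphi^0(u)=u/4$. Each coordinate of each point moves by at most $2\tau$. Other choices of $\ell$ describe data generated from latent variables.

## 3. Moving Subspaces and Strongly Generic Sets

The usual genericity assumption says that the data satisfy no unexpected polynomial equation. We need a quantitative property that also constrains approximate equations.

Let $M\subset[-\frac12,\frac12]^d$ be compact and let $T\ge1$ be an integer. For $F\in W_d$ put

$$E_k(F)=\min_{Q\in\mathcal P_k}\max\{\|Q\|,\ 2^T|F-Q|_M\},\qquad[F]_k=\sup_{\gamma\in\mathbb N^d}E_k(x^\gamma F).$$

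Thus $E_k(F)$ is the cost of reproducing the values of $F$ to $T$ bits with degree $k$. Both quantities are seminorms, and both are non-increasing in $k$. Directly from the definitions,

$$E_k(F)\le[F]_k\le2^T|F|_M,\qquad[x^\gamma F]_k\le[F]_k,\qquad E_k(Q)\le\|Q\|\ \ (Q\in\mathcal P_k).\tag{7}$$

**Definition 1** *Let $\Omega\ge2$ and $b\ge1$. The set $M$ is $(\Omega,b)$-generic if, for all $k,T\ge1$, all $i\le d$ and all $P\in\mathcal P_k$,*

$$[\partial_iP]_k\le\Omega(kT)^b\max\{\|P\|,\ 2^T|P|_M\}.\tag{8}$$

Informally, suppose $P$ nearly vanishes on $M$, and push $M$ along the vector field $x^\gamma\partial_i$. Condition (8) says that a moderate change in the coefficients keeps $P$ nearly vanishing, to first order.

**Lemma 2** *Let $B(t)$ be a real matrix with $N$ columns whose entries are polynomials of degree at most $k$ in $t$. Suppose $B(t)$ is injective for every real $t$, and put*

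$$V(t)=\sup_{z\ne0}\frac{\operatorname{dist}(B'(t)z,\ \operatorname{range}B(t))}{|B(t)z|}.$$

*Then $\int_{\mathbb R}V(t)\,dt\le\pi kN$.*

**Proof** Let $\xi(t)$ be the exterior product of the columns. It never vanishes, and it is a polynomial of degree at most $kN$.

Fix $t$. A constant change of basis in $\mathbb R^N$ leaves $V$ unchanged and multiplies $\xi$ by a scalar. We may therefore assume that the columns $f_1,\dots,f_N$ are orthonormal at $t$. Let $n_j$ be the component of $f_j'$ orthogonal to their span. The component of $\xi'$ orthogonal to $\xi$ is

$$\sum_jf_1\wedge\dots\wedge n_j\wedge\dots\wedge f_N.$$

Its terms are mutually orthogonal. Hence the spherical curve $\xi/|\xi|$ has speed $(\sum|n_j|^2)^{1/2}\ge V(t)$.

By Crofton's formula, the length of a spherical curve is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin (see Edelman and Kostlan, 1995). These intersections are the zeros of a polynomial of degree at most $kN$. ■

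**Theorem 3** *For every $U,\varphi^0,\tau$ as in Section 2.4, the set $M=\varphi(U)$ is almost surely $(\Omega,b)$-generic, with a random $\Omega$ satisfying $\mathbb E\,\Omega\le C/\tau$. The constants $b$ and $C$ depend only on $d,\ell,r$.*

**Proof** Given $T$, let $T'=\lceil T/\log(1/r)\rceil$, so that $r^{T'}\le2^{-T}$. Apply Lemma 13 to the restrictions to $U$ of polynomials of degree at most $T'$. This gives a set $Z\subset U$ of size $n_Z\le(T'+1)^\ell$, which does not depend on $\varphi$. Splitting $h\in W_\ell$ at degree $T'$ yields

$$|h|_U\le\sqrt{n_Z}\,|h(Z)|+(n_Z+1)2^{-T}\|h\|.\tag{9}$$

Consider the injective linear map

$$B:\mathcal P_k\to\mathbb R^{N_k}\times\mathbb R^{n_Z},\qquad BP=\big((P_\alpha)_\alpha,\ 2^T(P\circ\varphi)(Z)\big).$$

As a function of the single variable $t=g_{\beta i}$, it is a polynomial of degree at most $k$, and

$$B'P=\big(0,\ 2^T\tau w_\beta\,h(Z)\big),\qquad h=u^\beta\,(\partial_iP)\circ\varphi.$$

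Let $V_{kT\beta i}$ be the quantity of Lemma 2 at the realized value of $g_{\beta i}$. Conditioning on the other variables gives $\mathbb EV_{kT\beta i}\le\pi kN_k/2$. Therefore

$$S=\sum_{k,T\ge1}\ \sum_{\beta,i}\frac{w_\beta V_{kT\beta i}}{k^3N_kT^2}\qquad\text{satisfies}\qquad\mathbb ES\le4\pi d.$$

Now let $P\in\mathcal P_k$ have $\|P\|\le1$ and $|P|_M\le2^{-T}$. Then $|BP|\le\sqrt{1+n_Z}$.

Suppose first that $|\beta|\le T'$. By the definition of $V$, there is $Q\in\mathcal P_k$ such that

$$\Big(\sum_\alpha Q_\alpha^2+4^T|(h-Q\circ\varphi)(Z)|^2\Big)^{1/2}\le Y:=\frac{S\,k^3N_kT^2\sqrt{1+n_Z}}{\tau w_\beta^2}.$$

Thus $\|Q\|\le\sqrt{N_k}\,Y$. By (9),

$$2^T|h-Q\circ\varphi|_U\le\sqrt{n_Z}\,Y+(n_Z+1)\big(k+\sqrt{N_k}\,Y\big).$$

The numbers $N_k$, $n_Z$ and $1/w_\beta$ are bounded by fixed polynomials in $k$ and $T$. So, with $\Omega=C(1+S/\tau)$ and suitable $C,b$,

$$\max\{\|Q\|,\ 2^T|h-Q\circ\varphi|_U\}\le\Omega(kT)^b.\tag{10}$$

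If $|\beta|>T'$, then $|h|_U\le k2^{-T}$, and (10) holds with $Q=0$.

Finally, write $\varphi^\gamma=\sum_\beta c_\beta u^\beta$, where $\sum|c_\beta|\le1$. Summing the polynomials $Q$ with weights $c_\beta$ gives $E_k(x^\gamma\partial_iP)\le\Omega(kT)^b$. This is (8). ■

By Markov's inequality, $\Omega\le C/(\tau\delta)$ with probability at least $1-\delta$. This bound is the same for all $U$. In particular, it does not depend on the number of points in a finite data set.

## 4. The Transference Principle

The argument of this section is deterministic. A polynomial that is small on $M$ has a small seminorm $[\cdot]_p$, by (7). We show that control of this seminorm survives differentiation at the cost of one degree. Differentiating down to a constant then controls every monomial.

**Lemma 4** *Let $M$ be $(\Omega,b)$-generic, fix $p,T\ge1$, and put $\Lambda=\Omega(2pT)^b$. Suppose $1\le k<2p$ and $Q\in\mathcal P_k$ satisfies $\|Q\|\le1$ and $[Q]_k\le1$. Then for every $i$,*

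$$\|\partial_iQ\|\le5\Lambda T\qquad\text{and}\qquad[\partial_iQ]_{k+1}\le5\Lambda T.$$

**Proof** The first bound holds because $k\le\Lambda$.

For each $\gamma$, choose $Q^\gamma\in\mathcal P_k$ with

$$\|Q^\gamma\|\le1,\qquad|Q^\gamma-x^\gamma Q|_M\le2^{-T},$$

taking $Q^0=Q$. (The superscript is an index.) By (7), $[Q^\gamma]_k\le[x^\gamma Q]_k+1\le2$.

For each $j\le d$, the polynomial $P=Q^{\gamma+e_j}-x_jQ^\gamma$ belongs to $\mathcal P_{k+1}$. It satisfies $\|P\|\le2$ and $|P|_M\le2\cdot2^{-T}$. Genericity gives $[\partial_iP]_{k+1}\le2\Lambda$.

Put $D^\gamma=\partial_iQ^\gamma-x^\gamma\partial_iQ$. Then $D^0=0$, and the product rule gives

$$D^{\gamma+e_j}=x_jD^\gamma+\partial_iP+\delta_{ij}Q^\gamma.$$

Multiplication by $x_j$ does not increase $[\cdot]_{k+1}$. By induction on $|\gamma|$,

$$[D^\gamma]_{k+1}\le(2\Lambda+2)|\gamma|.$$

For $|\gamma|\le T$ it follows that

$$E_{k+1}(x^\gamma\partial_iQ)\le\|\partial_iQ^\gamma\|+[D^\gamma]_{k+1}\le k+(2\Lambda+2)T\le5\Lambda T.$$

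For $|\gamma|>T$ we have $|x^\gamma|_M\le2^{-T}$, so (7) gives $E_{k+1}(x^\gamma\partial_iQ)\le k$. ■

**Theorem 5 (transference)** *Let $M$ be $(\Omega,b)$-generic and let $p,T\ge1$. Suppose some $P\in\mathcal P_p$ has $\|P\|=1$ and $|P|_M\le2^{-T}$. Then for every $F\in W_d$ there is $Q\in\mathcal P_{2p}$ with*

$$\|Q\|\le\Theta\|F\|,\qquad|F-Q|_M\le\Theta\,2^{-T}\|F\|,\qquad\Theta=(\Omega pT)^{ap},$$

*where $a$ depends only on $d$ and $b$.*

**Proof** By (7), $[P]_p\le1$. Repeated use of Lemma 4 gives, for $|\alpha|\le p$,

$$\max\{\|\partial^\alpha P\|,\ [\partial^\alpha P]_{p+|\alpha|}\}\le(5\Lambda T)^{|\alpha|}.$$

So every derivative of $P$ has seminorm $[\cdot]_{2p}$ at most $(5\Lambda T)^p$.

Choose $\alpha$ with $|P_\alpha|\ge1/N_p$. Expanding $\partial^\alpha P$ about $x$ and evaluating at the origin gives the polynomial identity

$$\alpha!\,P_\alpha=\sum_\gamma\frac{(-x)^\gamma}{\gamma!}\,\partial^{\alpha+\gamma}P(x).$$

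Taking seminorms and using (7),

$$[1]_{2p}\le e^dN_p(5\Lambda T)^p.$$

Since $\Omega pT\ge2$ and $N_p\le2^{dp}$, the right side is at most $\Theta$ for suitable $a$. The seminorm $E_{2p}$ is continuous on $W_d$, so

$$E_{2p}(F)\le\sum_\gamma|F_\gamma|E_{2p}(x^\gamma)\le\Theta\|F\|.\qquad■$$

There is an elementary converse. If $x_1^{p+1}$ is within $\varepsilon$ of $Q\in\mathcal P_p$ on $M$, then $x_1^{p+1}-Q$ has norm at least 1 and is at most $\varepsilon$ on $M$. Up to the doubling of the degree and the factor $\Theta$, approximating all of $W_d$ on a generic set is therefore equivalent to finding one small polynomial.

## 5. Polynomial Behavior at Finite Bandwidth

Any good low-rank approximation of the kernel produces a small polynomial, by counting dimensions. We first put Theorem 5 in a form suited to this use.

**Theorem 6** *Let $M$ be $(\Omega,b)$-generic. There is a positive integer $A\le C(d,b)\log\Omega$ such that the following holds for all $\sigma\ge1$, $p\ge1$ and $\eta>0$. If some nonzero $f\in G_\sigma\mathcal P_p$ has $|f|_M\le\eta\|f\|_\sigma$, then*

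$$\min_{Q\in\mathcal P_{Ap}}|g-Q|_M\le4^{-dp}\eta^2\|g\|_\sigma\qquad\text{for every }g\in\mathcal H_\sigma.$$

**Proof** Assume $\|g\|_\sigma=1$, and put $\rho=(2p\sigma)^p\ge2^p$. We take $A\ge e^{4d}$, so that $\rho^{-A/12}\le4^{-dp}$. By (5) and the Cauchy–Schwarz inequality, the Taylor coefficients of $g$ satisfy

$$\sum_\alpha|g_\alpha|R^{|\alpha|}\le e^{dR^2/\sigma^2}\qquad(R>0).\tag{11}$$

In particular, $\|g\|\le e^d\le\rho^{2d}$.

Suppose first that $\eta\ge\rho^{-A/12}$. Let $q=Ap$, and use (11) with $R=\sigma\sqrt q$. On $[-\frac12,\frac12]^d$, the Taylor polynomial of degree $q$ has error at most

$$\Big(\frac{e^d}{2\sigma\sqrt q}\Big)^q\le(2\sigma q)^{-q/4}\le\rho^{-A/4}\le4^{-dp}\eta^2.$$

Now suppose that $\eta<\rho^{-A/12}$. Write $\eta=2^{-pt}$, so that

$$t>\tfrac A{12}\log(2p\sigma)\ge\tfrac A{12}.\tag{12}$$

Scale $f=G_\sigma P$ so that $\|P\|=1$. Then $\|f\|_\sigma\le\rho$, and $1/G_\sigma\le\rho^d$ on $M$. Hence $|P|_M\le\rho^{d+1}\eta$.

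By Parseval's identity, the maximum of $|P|$ on the complex unit torus is at least $N_p^{-1/2}$. Therefore $\|P^4\|\ge N_p^{-2}\ge\rho^{-2d}$. The polynomial $P^4/\|P^4\|$ is thus at most $\rho^{6d+4}\eta^4$ on $M$.

Let $T$ be the largest integer with $2^{-T}\ge\rho^{6d+4}\eta^4$. For large $A$ we have $1\le T\le4pt$. Theorem 5, applied with degree $4p$, gives $Q\in\mathcal P_{8p}$ with

$$|g-Q|_M\le\rho^{8d+5}(16\,\Omega p^2t)^{4ap}\,\eta^4.$$

This is at most $\eta^3$ provided that

$$(8d+5)\log(2p\sigma)+4a\log(16\,\Omega p^2t)\le t.$$

By (12), the last inequality holds once $A$ is a sufficiently large multiple of $\log\Omega$. Finally, $\eta^3\le4^{-dp}\eta^2$ and $8p\le Ap$. ■

For a perturbed set, Theorem 3 gives $A\le C\log\frac1{\tau\delta}$ with probability at least $1-\delta$. The next result then confirms, on such sets, the suggestion of Lippert and Rifkin about low-rank approximation.

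**Corollary 7** *Let $M$ be $(\Omega,b)$-generic, and let $\sigma\ge1$, $N\ge1$ and $\varepsilon>0$. Suppose that arbitrary functions $a_j,b_j$ satisfy*

$$\Big|\kappa_\sigma(x,x')-\sum_{j=1}^Na_j(x)b_j(x')\Big|\le\varepsilon\quad\text{on }M\times M.$$

*Then there are a degree $q$ with $N_q\le(d+1)A^dN$ and functions $c_\alpha$ such that*

$$\Big|\kappa_\sigma(x,x')-\sum_{|\alpha|\le q}c_\alpha(x)\,x'^\alpha\Big|\le\varepsilon\quad\text{on }M\times M.$$

**Proof** Let $p$ be least with $N_p>N$. We check the hypothesis of Theorem 6 with $\eta=N_p\sqrt\varepsilon$. It is immediate if a nonzero element of $G_\sigma\mathcal P_p$ vanishes on $M$.

Otherwise, Lemma 13 gives a set $Z\subset M$ of $N_p$ points for this space. The approximating kernel has a singular matrix on $Z$. Let $z$ be a unit null vector of that matrix, so that $z^t\kappa_\sigma(Z,Z)z\le N_p\varepsilon$. Choose $f\in G_\sigma\mathcal P_p$ with $f(Z)=z$. Then $|f|_M\le\sqrt{N_p}$, while the reproducing property gives

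$$1=z^tf(Z)\le\sqrt{N_p\varepsilon}\,\|f\|_\sigma.$$

Thus $|f|_M\le\eta\|f\|_\sigma$.

Apply Theorem 6 to each unit vector $g=\kappa_\sigma(x,\cdot)$, with $q=Ap$. By (3), the error is at most $4^{-dp}N_p^2\varepsilon\le\varepsilon$, and $N_q\le(d+1)A^dN$. ■

We next take $M$ to be the data set itself.

**Corollary 8** *Let the set of $n\ge2$ inputs be $(\Omega,b)$-generic. Let $\sigma\ge1$ and $\lambda>0$, and let $D$ be the number of eigenvalues of $K_\sigma$ that exceed $n\lambda$. There is a degree $q$ with*

$$N_q\le C_dA^d(D+\log^dn)$$

*for which the following hold.*

1. *For any loss $v\ge0$ and responses with $\sum_iv(0,\hat y_i)\le n$, every solution of (1) is within $1/n$, at all the inputs, of a polynomial in $\mathcal P_q$.*
2. *For any $f^*$ with $|f^*(x_i)|\le1$ and any common noise variance $\nu\le1$,*

$$\mathcal R(\Pi_q)\le C_dA^d\Big(\mathcal R(H_{\sigma,\lambda})+\frac{\log^dn}n\Big).$$

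**Proof** Let $p$ be the least integer with $p\ge\log n$ and $N_p>D$, and put $q=Ap$. The bound on $N_q$ follows from (3).

The map $f\mapsto f(X)$ on $\mathcal H_\sigma$ has the eigenvalues of $K_\sigma$ as its squared singular values. Some nonzero $f\in G_\sigma\mathcal P_p$ is orthogonal to its first $D$ right singular vectors. For this $f$ we have $|f(X)|^2\le n\lambda\|f\|_\sigma^2$, and also $|f(x_i)|\le\|f\|_\sigma$. So Theorem 6 applies with

$$\eta^2=\min\{1,n\lambda\}\le\sqrt{n\lambda}.$$

Comparison with the zero function shows that a solution $g$ of (1) has $\|g\|_\sigma\le\lambda^{-1/2}$. Its distance from $\mathcal P_q$ on the inputs is therefore at most $4^{-dp}\sqrt n\le1/n$. This proves part 1.

Apply part 1 to RLS with the noiseless responses $f^*(X)$. It gives

$$|(I-\Pi_q)f^*(X)|\le|(I-H_{\sigma,\lambda})f^*(X)|+n^{-1/2}.$$

Moreover, $\operatorname{tr}\Pi_q^2\le N_q$ and $\operatorname{tr}H_{\sigma,\lambda}^2\ge D/4$. Part 2 now follows from (2). ■

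Part 2 compares actual risks, target by target. It assumes no smoothness of $f^*$, and the unperturbed inputs are arbitrary.

## 6. The Regularized Solution on Analytic Manifolds

In this section $U$ is a compact subset of an $m$-dimensional real-analytic submanifold of $\mathbb R^\ell$, with $1\le m<d$. Constants may depend on $U$, $d$ and $s$. The first lemma does not use the perturbation.

**Lemma 9** *Let $M=\varphi(U)$, where $\|\varphi_i\|\le\frac12$. There is a constant $J$, depending only on $U$, such that the following hold for every integer $L\ge1$.*

1. *There is a linear map $\pi_L$ of rank at most $JL^m$, from $W_d$ to functions on $M$, with $|F-\pi_LF|_M\le2^{1-L}\|F\|$.*
2. *For $\sigma\ge1$, $p\ge0$ and any list of at most $2n$ points of $M$,*

$$\operatorname{tr}K_\sigma(K_\sigma+n\lambda I)^{-1}\le N_p+JL^m+8e^d4^{-L}\sigma^{-2p-2}/\lambda.$$

**Proof** By compactness, $U$ is covered by finitely many sets $\chi_j([-\frac12,\frac12]^m)$, $j\le J$. Here each $\chi_j$ is a real-analytic chart, rescaled so that it maps the unit polydisc of $\mathbb C^m$ holomorphically into that of $\mathbb C^\ell$.

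For each $x\in M$, fix a representation $x=\varphi(\chi_j(z))$ with $z\in[-\frac12,\frac12]^m$. Let $\pi_LF(x)$ be the value at $z$ of the Taylor polynomial of $F\circ\varphi\circ\chi_j$ of degree less than $L$. These Taylor polynomials have at most $JL^m$ coefficients in all. By Cauchy's estimate, the homogeneous part of degree $k$ is at most $2^{-k}\|F\|$ at $z$. Summing over $k\ge L$ proves part 1.

For part 2, write $K_\sigma=\Phi\Phi^t$, where the columns of $\Phi$ are the values of the basis in Section 2.3. In every column with $|\alpha|>p$, replace $x^\alpha$ by $\pi_Lx^\alpha$. The resulting matrix has rank at most $N_p+JL^m$. Its squared Frobenius distance from $\Phi$ is at most $2n\cdot4^{1-L}\sigma^{-2p-2}e^d$.

By the Eckart–Young theorem, this quantity bounds the sum of the eigenvalues of $K_\sigma$ after the first $N_p+JL^m$. An eigenvalue $\mu$ contributes at most $\min\{1,\mu/(n\lambda)\}$ to the trace. ■

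**Theorem 10** *There is $c>0$ such that, with $\omega_p=\lfloor cp^{d/m}\rfloor$, the following hold for almost every $\varphi$ and all $p\ge p_0(\varphi)$.*

1. *For every $F\in W_d$ there is $Q\in\mathcal P_p$ with $|F-Q|_M\le2^{-\omega_p}\|F\|$ and $\|Q\|\le2^{\omega_p}\|F\|$.*
2. *For every $s>0$ and $f\in\mathcal F_s$ there is $Q\in\mathcal P_p$ with $|f-Q|_M\le Cp^{-sd/m}$ and $\|Q\|\le C4^{\omega_p}$.*

**Proof** Put $q=\lfloor p/2\rfloor$ and $L=2\omega_p+1$. If $c$ is small, then $N_q>JL^m$ for all large $p$. So some $P\in\mathcal P_q$ has $\|P\|=1$ and $\pi_LP=0$. By Lemma 9, $|P|_M\le2^{-2\omega_p}$.

Apply Theorems 3 and 5 with $T=2\omega_p$. For fixed $\varphi$,

$$\log\Theta=aq\log(2\Omega q\omega_p)=O(p\log p).$$

Since $d>m$, this is at most $\omega_p$ for large $p$. Part 1 follows.

For part 2, take $F$ from (4) with $j=\lfloor\omega_p/4\rfloor$, so that $\|F\|\le C2^{\omega_p/2}$. Apply part 1 to $F$. The total error is at most $C\omega_p^{-s}+C2^{-\omega_p/2}$. ■

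If $M$ contains a piece of an $m$-dimensional submanifold, no space of dimension $N$ approximates $\mathcal F_s$ on $M$ better than order $N^{-s/m}$ (Lorentz, 1966). Since $N_p$ is of order $p^d$, polynomials are then optimal in order among all linear spaces.

**Theorem 11** *Let $s>0$, and set*

$$p=\big\lceil n^{m/(d(2s+m))}\big\rceil,\qquad\lambda=64^{-\omega_p}\,\sigma^{-2p-1}.$$

*For almost every $\varphi$ and all $n\ge n_0(\varphi,s)$, the following holds. Draw $n$ independent observations from any distribution on $M\times[-1,1]$ whose regression function $f^*$ belongs to $\mathcal F_s$. Let $\sigma\in[1,\infty]$, and let $\bar f$ be the RLS solution clipped to $[-1,1]$. Then, for an independent test input $x_0$,*

$$\mathbb E\big(\bar f(x_0)-f^*(x_0)\big)^2\le Cn^{-2s/(2s+m)}.$$

*The in-sample risk of the unclipped solution obeys the same bound. The constant $C$ depends only on $U$, $d$ and $s$.*

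**Proof** We bound the quantities $\mathcal A$ and $\mathcal T$ of Lemma 14.

For $\sigma=\infty$, Theorem 10 gives $\mathcal A\le Cp^{-2sd/m}$, and $\mathcal T\le N_p$.

For finite $\sigma\ge1$, the function $f^*/G_\sigma$ has $C^s$ norm at most $C$. Let $Q$ be its approximant from Theorem 10. Then $|f^*-G_\sigma Q|_M\le Cp^{-sd/m}$. By (5), for large $p$,

$$\lambda\|G_\sigma Q\|_\sigma^2\le C\,p!\,4^{-\omega_p}\le C2^{-\omega_p}.$$

So again $\mathcal A\le Cp^{-2sd/m}$. Lemma 9 with $L=3\omega_p$ gives $\mathcal T\le Cp^d$.

In all cases both risks are at most $C(p^{-2sd/m}+p^d/n)$. Substituting the value of $p$ completes the proof. ■

When $M$ contains a piece of an $m$-dimensional submanifold, this rate is minimax optimal even among estimators that know $M$ (Stone, 1982). At $\sigma=\infty$ the estimator is a single least squares fit in the ambient coordinates. It uses the manifold only through the number $m$, in the choice of degree.

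## 7. Prior Work

Polynomial limits of wide kernels were found for interpolation by Driscoll and Fornberg (2002). Keerthi and Lin (2003) obtained the linear limit of support vector machines, and Lippert and Rifkin (2006) treated general convex losses. Barthelmé and Usevich (2021) and Barthelmé et al. (2023) described the limiting spectra and predictive distributions. These results hold the data fixed as $\sigma\to\infty$. The bounds of Section 5 are uniform in $n$, $\sigma\ge1$ and $\lambda$.

Polynomial expansions underlie the improved fast Gauss transform (Yang et al., 2005). Altschuler and Parrilo (2021) showed that on an algebraic variety their rank is governed by the dimension of the variety, because the monomials become linearly dependent. In Theorem 10 the saving comes from lowering the degree, and no exact dependence is needed. Corollary 7 compares polynomials with the best approximation for the particular set.

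Rates governed by intrinsic dimension are known for local polynomials (Bickel and Li, 2007) and for Gaussian kernels with shrinking bandwidth (Yang and Dunson, 2016; Hamm and Steinwart, 2021). Mhaskar and O'Dowd (2024) use localized polynomial kernels. These methods need much less regularity of the support than we do, and they all work by localization. Lin and Reimherr (2025) prove minimax optimality for Gaussian kernels of fixed bandwidth. To our knowledge, the intrinsic rate has not previously been established for global polynomial least squares on typical analytic manifolds.

The classical Jackson theorem on submanifolds gives the order $p^{-s}$ (Ragozin, 1970). Coman and Poletsky (2007), Brudnyi (2016) and Comte and Yomdin (2016) study polynomials on transcendental curves and manifolds, including random graphs in the last case. They bound the growth and the zeros of the restricted polynomials.

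Several of our tools are borrowed. Finding a small polynomial by counting dimensions is standard in transcendence theory; compare Bombieri and Pila (1989). Differentiating a polynomial along a family on which it vanishes is an idea from algebraic geometry, and Section 4 was suggested by its use in Ein et al. (1995). The perturbation model follows smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992). Lemma 14 adapts the leave-one-out arguments of Forster and Warmuth (2002) and Mourtada et al. (2021).

## 8. An Exceptional Manifold

We now show that without the perturbation, the infinite-$\sigma$ limit can lose a power of $n$ against $\sigma=1$. The construction resembles that of a Liouville number.

For a map $y:\mathbb R\to\mathbb R^{d-m}$, let

$$M_y=\{\tfrac18(u,y(u_1)):u\in[-1,1]^m\}.$$

Draw inputs independently by setting $u_j=\cos\theta_j$, with the $\theta_j$ independent and uniform on $[0,\pi]$. Let the noise be $\pm\frac12$ with equal probability.

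**Theorem 12** *Let $1\le m<d$ and $s>0$. There is an entire map $y$ with the following property. For infinitely many $n$ there is $f^*\in\mathcal F_s$, bounded by $\frac12$, such that with probability at least $\frac12$ over the inputs,*

$$\min_p\mathcal R(\Pi_p)\ge\frac{n^{-2s/(2s+d)}}{\log n},\qquad\text{while}\qquad\inf_\lambda\mathcal R(H_{1,\lambda})\le C(\log n)^m\,n^{-2s/(2s+m)}.$$

**Proof** We describe one step of an induction that starts from $y=0$. Let $y$ be a polynomial map of degree at most $b_0$, where $b_0\ge1$. For large $n$, put

$$q=\lceil n^{1/(2s+d)}\rceil,\qquad B=b_0q,\qquad\Gamma=4B+1.$$

For $\eta>0$, define

$$\tilde y=y+\eta\,(T_\Gamma,T_{\Gamma^2},\dots,T_{\Gamma^{d-m}}).$$

Write $z_j=T_{\Gamma^j}(u_1)$. On $M_{\tilde y}$, each nonzero element of $\mathcal P_q$ is given by a nonzero polynomial of degree at most $B$ in $(u,z)$.

*The target.* Let $k=\lceil s\rceil$ and

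$$h(u_1)=cB^{-s}(1-u_1^2)^kT_{2B}(u_1)=cB^{-s}\sin^{2k}\theta_1\cos2B\theta_1,$$

extended by zero outside $[-1,1]$. Put $f^*(x)=h(8x_1)$. Applying $d/du_1=-(\sin\theta_1)^{-1}d/d\theta_1$ shows that $|h^{(j)}|\le CcB^{j-s}$ for $j\le k$. Derivatives of order below $k$ vanish at $\pm1$. So $f^*\in\mathcal F_s$ and $|f^*|\le\frac12$ if $c$ is small.

Both $\mathbb Eh^2$ and $\sup h^2$ are of order $B^{-2s}$. For $B>2k$, the frequencies of $h$ in $\theta_1$ lie strictly between $B$ and $3B$.

*Orthogonality.* Consider the $N_B$ products of normalized Chebyshev polynomials in $(u,z)$ of total degree at most $B$. They are bounded by $2^{d/2}$. An integer combination $k_0+\sum_jk_j\Gamma^j$ with all $|k_j|<\Gamma$ vanishes only if every $k_j$ does. Inner products among these functions, and with $h$, are therefore the same as if the $z_j$ were independent of $u$ and of each other. Hence the products are orthonormal, and they are orthogonal to $h$.

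*The sample.* Let $\Psi$ be the $n\times N_B$ matrix of their values, which does not depend on $\eta$. The matrix Chernoff bound (Tropp, 2012) gives

$$\Pr\{\lambda_{\min}(\Psi^t\Psi/n)\le\tfrac12\}\le N_B\exp\big(-n/(2^{d+3}N_B)\big)\to0.$$

By orthogonality,

$$\mathbb E|\Psi^tf^*(X)/n|^2\le2^dN_B\,\mathbb Eh^2/n=o(\mathbb Eh^2).$$

By Chebyshev's inequality, $|f^*(X)|^2/(n\,\mathbb Eh^2)\to1$ in probability. So, with probability tending to one, the squared distance from $f^*(X)$ to the range of $\Psi$ is at least $n\,\mathbb Eh^2/2$.

Consequently, for large $n$ and any $\eta>0$, with probability at least $\frac34$,

$$\operatorname{rank}\Pi_q=N_q\qquad\text{and}\qquad\frac1n|(I-\Pi_q)f^*(X)|^2>\frac{n^{-2s/(2s+d)}}{\log n}.\tag{13}$$

These conditions imply the first claim. For $p\le q$, use the first term of (2). For $p\ge q$, the second term contributes at least $N_q/(4n)\ge n^{-2s/(2s+d)}/(4\,d!)$.

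*The induction.* The conditions (13) are open in the inputs. By Fatou's lemma, they hold with probability at least $\frac12$ for all maps in some uniform neighborhood of $\tilde y$ on $[-1,1]$.

Now iterate, with increasing $n$. At step $j$, choose $\eta$ so small that each coordinate of the increment, composed with $u\mapsto(j+1)u$, has norm at most $2^{-j}$. Also choose the increments small enough that the final sum lies in all the earlier neighborhoods. The limit $y$ is entire. Moreover, $M_y=\varphi(U)$ for $U=[-\frac12,\frac12]^m$ and a map with $\|\varphi_i\|\le\frac14$.

*The bound at $\sigma=1$.* Apply (4) to $f^*/G_1$ with $j=\lceil n^{1/(2s+m)}\rceil$, and take $\lambda=1/(j!\,32^j)$. By (5), the quantity $\mathcal A$ of Lemma 14 is at most $Cj^{-2s}$. Lemma 9, with $p=0$ and $L=\lceil\log(1/\lambda)\rceil$, gives $\mathcal T\le C(j\log n)^m$. The second claim follows, for every choice of inputs. ■

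## 9. Discussion

After a small random analytic perturbation of the data, a Gaussian kernel with $\sigma\ge1$ has no low-rank structure that polynomials cannot reproduce at comparable rank. This gives one explanation for the long, nearly level valleys seen when $(\sigma,\lambda)$ is tuned. On perturbed analytic manifolds, one such valley has the minimax rate along its whole length. Theorem 12 shows that these conclusions rely on genericity in an essential way.

The results have clear limits. Our constants grow at least exponentially with $d$. Corollary 8 concerns in-sample values, and it makes no comparison with small bandwidths. Section 6 requires the inputs to lie exactly on an analytic manifold. The approximants there exploit exponentially small relations among the monomials, so computing them may need extended precision.

We do not know how well polynomials approximate on a typical manifold of finite smoothness. Counting dimensions then supplies only a polynomially small $|P|_M$, which does not compensate for the factor $\Theta$ in Theorem 5.

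## Appendix A

This appendix contains two auxiliary facts. The first is the classical construction of Fekete points.

**Lemma 13** *Let $\mathcal V$ be a space of continuous functions on a compact set, of dimension $N\ge1$. There is a set $Z$ of $N$ points on which interpolation from $\mathcal V$ is uniquely solvable, and such that $\sup|h|\le\sum_{z\in Z}|h(z)|$ for all $h\in\mathcal V$.*

**Proof** Take a basis $h_1,\dots,h_N$, and choose points that maximize $|\det(h_i(z_j))|$. The maximum is positive. By Cramer's rule, every Lagrange function is bounded by 1. ■

**Lemma 14** *Consider independent observations from a distribution on $M\times[-1,1]$ with regression function $f^*$. Put*

$$\mathcal A=\inf_{f\in\mathcal H_\sigma}\big\{|f-f^*|_M^2+\lambda\|f\|_\sigma^2\big\}.$$

*Let $\mathcal T$ bound the trace of $H=K_\sigma(K_\sigma+n\lambda I)^{-1}$ for all lists of $n$ or $n+1$ points of $M$. For $\sigma=\infty$, use $\mathcal A=\inf_{\mathcal P_p}|f-f^*|_M^2$ and $H=\Pi_p$ instead. Then*

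$$\mathcal R(H)\le\mathcal A+\mathcal T/n,\qquad\mathbb E\big(\bar f(x_0)-f^*(x_0)\big)^2\le8\mathcal A+24\,\mathcal T/n.$$

**Proof** Take $n'\in\{n,n+1\}$ inputs. The optimal value of the RLS problem with noiseless responses is $f^*(X)^t(I-H)f^*(X)$, and it is at most $n'\mathcal A$. We have $0\preceq H\preceq I$, and the noise variances are at most 1. Hence, given the inputs,

$$\mathbb E|H\hat y-f^*(X)|^2\le n'\mathcal A+\mathcal T.\tag{14}$$

The case $n'=n$ is the first claim.

Now take $n'=n+1$. Let $z_i$ be the prediction at $x_i$ of the solution trained on the other $n$ observations. If $\hat y_i$ is replaced by $z_i$, that solution also solves the problem on all $n+1$ points. Fitted values are unique, so $z_i=(H\hat y)_i+H_{ii}(z_i-\hat y_i)$. With $e=H\hat y-f^*(X)$, this reads

$$(1-H_{ii})\big(z_i-f^*(x_i)\big)=e_i-H_{ii}\big(\hat y_i-f^*(x_i)\big).$$

If $H_{ii}<\frac12$, the squared error of $z_i$ is at most $8e_i^2+16H_{ii}$, and clipping does not increase it. If $H_{ii}\ge\frac12$, the clipped squared error is at most $4\le8H_{ii}$.

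Each of the $n+1$ clipped squared errors has the same expectation as the squared error at a test input. Averaging over $i$ and applying (14) gives the second claim. ■
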